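# The Exact Iteration Complexity of Exchange Policy Optimization for Semi-Infinite Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-infinite safe reinforcement learning (SI-safe RL) seeks a policy that satisfies a continuum of cost constraints. Exchange policy optimization (EPO) adds any constraint violated by more than $\eta$, solves the resulting subproblem, and deletes the constraints with zero multipliers. Its known iteration bound has order $\eta^{-2}$ and ignores the size of the working set. We ask how long EPO can run while it retains at most $w$ constraints. When the Hessian of the Lagrangian is bounded above and below by positive constants, the worst case is
$$\Theta\big(\eta^{-2+2^{1-w}}\big),$$
so the exponents are $1,\frac32,\frac74,\frac{15}8,\dots$ The upper bound allows nonlinear policy classes. For linear problems with bounded iterates and unique subproblem solutions, the worst case is $\Theta(\eta^{-w})$. Both rates come from the $w$-th iterate of one scalar map, whose fixed point gives the known bound. We also show that, without uniform curvature, EPO can run forever under the assumptions previously claimed to ensure termination.

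## 1. Introduction

Safety requirements in reinforcement learning are often indexed by a continuous parameter. A pollution limit, for instance, applies at every point of a region. Zhang et al. (2025) proposed EPO for such problems. The method has two distinctive features: it accepts any constraint whose violation exceeds $\eta$, and it forgets a constraint as soon as its multiplier vanishes. In their two experiments, the working set stays at about ten and five constraints or fewer.

Their analysis bounds the number $K$ of iterations by
$$K\le X:=\frac{2L^2\Delta}{\mu\eta^2}. \tag{1}$$
Here $L$ is a Lipschitz constant of the constraints, $\mu$ is a lower bound on the curvature of the Lagrangian, and $\Delta$ bounds the total decrease of the return. The reason is that every iteration lowers the return by at least $\mu\eta^2/(2L^2)$.

This argument gives the same bound whether or not constraints are deleted, and it gives no bound when $\mu=0$. We therefore ask: *how many iterations can EPO take if its working set never exceeds $w$ constraints?*

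Let $D$ bound the diameter of the iterates, and define
$$\varphi(t)=\frac{\eta}{L}\max\Big\{\frac tD,\ \sqrt{\frac{\mu t}{2}}\Big\}.$$
The answer is $\Delta/\varphi^{w}(\Delta)$, where $\varphi^w$ is the $w$-fold composition. This is exact up to factors depending only on $w$ and the condition number of the Lagrangian. Replacing $\varphi^w(\Delta)$ by the fixed point $\mu\eta^2/(2L^2)$ recovers (1). Our contributions are as follows.

- **Upper bounds.** We prove $K=O(X^{1-2^{-w}})$ under local second-order conditions, with a constant independent of $w$. We also prove the general bound $O(\Delta/\varphi^w(\Delta))$, which is $O((LD/\eta)^w)$ when $\mu=0$ (Theorem 1).
- **Matching lower bounds.** A convex instance with $w$ parameters, independent of $\eta$, attains these rates. Every subproblem has a unique solution and unique multipliers (Theorem 2).
- **Necessity of the hypotheses.** Without an upper curvature bound, the order of (1) is attained with $w=1$. Without a uniform lower bound, the finite-termination claim of Zhang et al. (2025) fails (Theorem 3).

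Section 2 discusses earlier work. Section 3 states the model and proves the upper bounds. Section 4 constructs the worst-case instances, and Section 5 concludes.

## 2. Related Work

Semi-infinitely constrained Markov decision processes were introduced by Zhang et al. (2024). Their model-based algorithm uses the exchange method of Hu (1990), which keeps all constraints. A packing argument in an $m$-dimensional index set then gives $O(\eta^{-m})$ iterations. That argument does not apply once deleted constraints can return.

Dropping inactive cuts is classical. Topkis (1970) and Eaves and Zangwill (1971) proved convergence under strict or uniform concavity conditions. The exchange rule of EPO is due to Zhang, Wu and López (2010). Schmid and Poursanidis (2021) and Bigi and Tomassini (2026) study more recent adaptive discretization methods. To our knowledge, (1) is the best available bound for EPO, and no matching lower bound was known. Lemma 1 below is the one-step estimate behind (1) and is due to Zhang et al. (2025).

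For affine constraints, EPO is closely related to the dual simplex method and to the method of Goldfarb and Idnani (1983). Pivot counts for such methods are usually expressed in the number of constraints; see Gärtner et al. (2003) and Milatz (2018) for random pivots with a fixed basis size. Here the number of constraints is infinite, and only the tolerance limits the run.

We borrow two general ideas from that literature. Induction on the constraints that stay in the basis is a standard device (Kalai, 1992). Traversing a lower-dimensional path back and forth is the idea of Klee and Minty (1972) and of the deformed products of Amenta and Ziegler (1999). The main new ingredient is Lemma 3, which controls the multipliers by the return lost when their constraints entered.

## 3. SI-safe RL Model and Iteration Bounds for Exchange Policy Optimization

Let $\pi_\theta$, $\theta\in\mathbb R^p$, be a parameterized policy with expected return $J(\theta)$. For each $y$ in a compact index set $Y$, let $J_{c_y}(\pi_\theta)$ be an expected cumulative cost and $u_y$ its budget. Put $g(\theta,y)=J_{c_y}(\pi_\theta)-u_y$. For $E\subseteq Y$, consider
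$$P(E):\qquad \max_\theta J(\theta)\quad\text{s.t.}\quad g(\theta,y)\le0\quad\forall y\in E .$$
The SI-safe RL problem is $P(Y)$. Its value is $J^\star$, and $J_{\max}$ is the value of $P(\emptyset)$.

### 3.1 Algorithm Description

At iteration $k\ge1$, EPO selects any $y_k$ with $g(\theta_{k-1},y_k)>\eta$, and stops if there is none. It solves $P(E_{k-1}\cup\{y_k\})$ to obtain $\theta_k$ and multipliers $v_k$. The indices with positive multipliers form $E_k$. We assume that $E_0$ has been pruned in the same way; otherwise we start counting one iteration later.

Write $J_k=J(\theta_k)$ and
$$\mathcal L_k(\theta)=-J(\theta)+\sum_{y\in E_k}v_k(y)\,g(\theta,y).$$
A *run* is a sequence of consecutive iterates $\theta_0,\dots,\theta_K$, not necessarily continued to termination. We use only the following properties.

- **(E1)** $g(\theta_{k-1},y_k)>\eta$ and $E_k\subseteq E_{k-1}\cup\{y_k\}$.
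- **(E2)** $g(\theta_k,y)\le0$ for $y\in E_{k-1}\cup\{y_k\}$.
- **(E3)** $\nabla\mathcal L_k(\theta_k)=0$. For $y\in E_k$, $v_k(y)>0$ and $g(\theta_k,y)=0$.

Let $\Delta>0$ be any upper bound on $J_0-J_K$. If the subproblems are solved globally, then $J_0-J_K\le J_0-J^\star\le J_{\max}-J^\star$.

### 3.2 Complexity Analysis

**Assumption 1.** The iterates lie in a convex set $\Theta$, and each $\mathcal L_k$ is twice continuously differentiable. There are an integer $w\ge1$ and constants $L>0$, $\mu\ge0$, $\kappa\ge1$ and $D,\rho\in(0,\infty]$ such that:

- **(B1)** $|E_k|\le w$ for all $k$.
- **(B2)** $\operatorname{diam}\Theta\le D$, and each $g(\cdot,y)$ is $L$-Lipschitz on $\Theta$.
- **(B3)** $\mu I\preceq\nabla^2\mathcal L_k(\theta)\preceq\kappa\mu I$ for $\theta\in\Theta$ with $\|\theta-\theta_k\|\le\rho$. The lower bound also holds on the segment $[\theta_k,\theta_{k+1}]$.
- **(B4)** If $\mu=0$, then $D<\infty$, $\rho=\infty$, and $J_k\ne J_{k-1}$ for all $k\ge1$.

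**Remark 1.** Zhang et al. (2025) assume that $\theta_k$ solves $P(E_k)$ (A1) and that the iterates are bounded (A2). They also assume that $\nabla^2\mathcal L_k\succeq\mu_kI$, with $\mu_k>0$, on a convex neighborhood of $\theta_k$ containing $\theta_{k+1}$ (A3, A4). For (1) they add Lipschitz continuity and $\mu_k\ge\mu>0$.

Suppose in addition that $\Theta$ is compact, the second derivatives in $\theta$ are jointly continuous in $(\theta,y)$, and the multiplier sums are bounded, all uniformly in $\eta$. Then the Hessians $\nabla^2\mathcal L_k$ are uniformly bounded and equicontinuous. Hence (B3) holds with $\mu/2$ in place of $\mu$, and with $\kappa,\rho$ independent of $\eta$.

Linear independence of the active gradients gives (B1) with $w=p$. The last condition in (B4) holds if $\theta_k$ is the unique solution of $P(E_k)$.

We use the notation
$$h=\frac\eta L,\qquad s(t)=\max\Big\{\frac tD,\sqrt{\frac{\mu t}2}\Big\},\qquad \varphi=hs,\qquad \psi=\frac{\varphi}{6\kappa},\qquad \delta_k=J_{k-1}-J_k .$$
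The function $s$ is increasing, and $t/s(t)=\min\{D,\sqrt{2t/\mu}\}$ is nondecreasing. In particular,
$$\varphi(\lambda t)\ge\lambda\varphi(t)\qquad(0<\lambda\le1). \tag{2}$$
For $l\le k$, put
$$S(l,k)=E_l\cap\dots\cap E_k,\qquad d(l,k)=w-|S(l,k)| .$$

**Lemma 1.** *For $k\ge1$, we have $\delta_k>0$, $\delta_k\ge\frac\mu2\|\theta_k-\theta_{k-1}\|^2$, and*
$$h<\|\theta_k-\theta_{k-1}\|\le\delta_k/s(\delta_k).$$
*Consequently, $\varphi(t)\le t$ for all $t\ge\delta_k$.*

**Proof.** By (E2), (E3) and (B3),
$$-J_k\ge\mathcal L_{k-1}(\theta_k)\ge-J_{k-1}+\tfrac\mu2\|\theta_k-\theta_{k-1}\|^2.$$
Also $\eta<g(\theta_{k-1},y_k)-g(\theta_k,y_k)\le L\|\theta_k-\theta_{k-1}\|$. The claims follow from these inequalities, (B2), (B4), and the monotonicity of $t/s(t)$. ∎

In the next two lemmas, we assume that
$$\rho=\infty,\qquad\text{or}\qquad \mu>0,\quad D=\infty,\quad \Delta\le\mu\rho^2/16 . \tag{3}$$
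The first lemma says that a large loss of return forces large multipliers on the constraints that were not present throughout.

**Lemma 2.** *Let $l\le k$, $S\subseteq S(l,k)$, and $U=L\sum_{y\in E_k\setminus S}v_k(y)$. If $\rho<\infty$, suppose $U\le\mu\rho/4$. Then $r=\|\theta_l-\theta_k\|$ satisfies*
$$J_l-J_k+\tfrac\mu2r^2\le Ur. \tag{4}$$
*In particular, $\mu r\le2U$ and $r\le\rho/2$.*

**Proof.** The constraints in $S$ vanish at $\theta_l$, and those in $E_k$ vanish at $\theta_k$. Hence $\mathcal L_k(\theta_l)\le-J_l+Ur$. If $r\le\rho$, then (E3) and (B3) give $\mathcal L_k(\theta_l)\ge-J_k+\frac\mu2r^2$, and all conclusions follow.

It remains to check that $r\le\rho$ when $\rho<\infty$. We use downward induction on $l$, starting from $l=k$. By Lemma 1 and (3), every step has length at most $\sqrt{2\Delta/\mu}\le\rho/2$. Thus $\|\theta_{l+1}-\theta_k\|\le\rho/2$ implies $r\le\rho$. ∎

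The second lemma says that large multipliers require a costly entry. The cost may be small, but only if many constraints have stayed in the working set since that entry.

**Lemma 3.** *Let $l<k$, $d=d(l,k)$, and $U=L\sum_{y\in E_k\setminus S(l,k)}v_k(y)$. Suppose that $U\ge\lambda s(\Gamma)$, where $0<\lambda\le1$, $0<\Gamma\le2\Delta$ and $\psi(\Gamma)\le\Gamma$. Then there are $j\in\{1,\dots,d\}$ and $i\in\{l+1,\dots,k\}$ such that*
$$\delta_i\ge\lambda\psi^j(\Gamma)\qquad\text{and}\qquad d(i,k)\le d-j .$$

**Proof.** Let $S=S(l,k)$. List $E_k\setminus S$ as $z_1,\dots,z_n$ in order of their last entry times $l<i_1<\dots<i_n\le k$. Thus $n\le d$, $z_j=y_{i_j}$, and
$$S\cup\{z_1,\dots,z_j\}\subseteq S(i_j,k).$$
Put $\Gamma_j=\psi^j(\Gamma)$ and $U_j=L\sum_{q\ge j}v_k(z_q)$. It suffices to find $j$ with $\delta_{i_j}\ge\lambda\Gamma_j$.

Suppose there is none. We show by downward induction that
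$$U_{j+1}<\lambda s(\Gamma_j),\qquad j=n,\dots,0. \tag{5}$$
The case $j=0$ contradicts the hypothesis on $U=U_1$. The case $j=n$ holds because $U_{n+1}=0$.

Assume (5) for some $j\ge1$, and write $i=i_j$ and $e=\theta_{i-1}-\theta_i$. If $\rho<\infty$, then $U_{j+1}\le s(2\Delta)\le\mu\rho/4$. So Lemma 2 applies to $i\le k$ and the set $S\cup\{z_1,\dots,z_j\}$. It gives $\mu\|\theta_i-\theta_k\|\le2U_{j+1}$, and both $\theta_i$ and $\theta_{i-1}$ lie within distance $\rho$ of $\theta_k$. By (E3) and (B3), $\|\nabla\mathcal L_k(\theta_i)\|\le2\kappa U_{j+1}$. With Lemma 1, this yields
$$\mathcal L_k(\theta_{i-1})-\mathcal L_k(\theta_i)\le2\kappa U_{j+1}\|e\|+\tfrac{\kappa\mu}{2}\|e\|^2\le 2\kappa U_{j+1}\|e\|+\kappa\delta_i .$$

The constraints in $S\cup\{z_1,\dots,z_{j-1}\}$ vanish at both points. The constraint $z_j$ exceeds $\eta$ at $\theta_{i-1}$ and vanishes at $\theta_i$. The remaining constraints are $L$-Lipschitz. Therefore
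$$\mathcal L_k(\theta_{i-1})-\mathcal L_k(\theta_i)\ge-\delta_i+h(U_j-U_{j+1})-U_{j+1}\|e\| .$$
Combining the two estimates with $h\le\|e\|$ gives
$$hU_j\le(1+\kappa)\big(\delta_i+2U_{j+1}\|e\|\big).$$
Now $\delta_i<\lambda\Gamma_j$, and $\|e\|\le\delta_i/s(\delta_i)\le\Gamma_j/s(\Gamma_j)$. Hence
$$hU_j<3(1+\kappa)\lambda\Gamma_j\le6\kappa\lambda\Gamma_j=\lambda h\,s(\Gamma_{j-1}),$$
which is (5) for $j-1$. ∎

We can now count the iterations.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $\mu>0$, then, with $X$ as in (1),*
$$K+1\le4\Big(1+\frac{16\Delta}{\mu\rho^2}\Big)\big(1+36\kappa^2X\big)^{1-2^{-w}} .$$

*(ii) If $\rho=\infty$ and $K\ge1$, then*
$$K+1\le(300\kappa^3)^w\,\frac{\Delta}{\varphi^w(\Delta)} .$$

**Proof.** (i) We may take $D=\infty$. Divide the range of the decreasing sequence $J_k$ into at most $1+16\Delta/(\mu\rho^2)$ intervals of length at most $\min\{\Delta,\mu\rho^2/16\}$. The iterates in each interval form a run. It therefore suffices to prove the bound under (3), without the factor $1+16\Delta/(\mu\rho^2)$.

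Multiply $J$, the multipliers, $\mu$ and $\Delta$ by a common factor so that $\mu h^2=72\kappa^2$. Then $\psi(t)=\sqrt t$, $\Delta=36\kappa^2X$, and every $\delta_k\ge1$. Let $A_d=\prod_{q=1}^d(1-2^{-q})^{-1}<4$. We claim that, for all $l\le k$ and $d=d(l,k)$,
$$k-l+1\le A_d\,(1+J_l-J_k)^{1-2^{-d}}. \tag{6}$$
The right side increases with $d$, so (6) proves (i).

We use induction on $k-l$. The case $k=l$ is trivial. For $k>l$, put $G=J_l-J_k\ge1$ and $\Gamma=1+G\le2G$, and let $U$ be as in Lemma 3.

We have $U\ge s(\Gamma)$. Otherwise Lemma 2 would apply, and (4) would give
$$U\ge G/r+\mu r/2\ge\sqrt{2\mu G}\ge s(\Gamma).$$

Take $i$ and $j$ from Lemma 3 with $\lambda=1$, and put $B=J_{i-1}-J_k$. Then $B\ge\delta_i\ge\Gamma^{2^{-j}}$ and $B\ge1+J_i-J_k$. The induction hypothesis on $[i,k]$ gives
$$k-i+1\le A_{d-j}B^{1-2^{j-d}}\le A_{d-1}B\,\Gamma^{-2^{-d}} .$$
The induction hypothesis on $[l,i-1]$, concavity, and the identity $(1-2^{-d})A_d=A_{d-1}$ give
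$$i-l\le A_d(\Gamma-B)^{1-2^{-d}}\le A_d\Gamma^{1-2^{-d}}-A_{d-1}B\,\Gamma^{-2^{-d}} .$$
Adding these inequalities proves (6).

(ii) Return to the original scaling and the given $D$. Put $C=300\kappa^3$ and $R_d(t)=t/\varphi^d(t)$. By (2), $R_d$ is nondecreasing. If $\varphi(t)\le t$, then $1\le R_d(t)\le R_{d+1}(t)$.

We prove by induction on $d$ that
$$k-l+1\le C^dR_d(\Gamma) \tag{7}$$
whenever $d(l,k)\le d$, $\Gamma>0$, $\Gamma\ge J_l-J_k$ and $\varphi(\Gamma)\le\Gamma$. By Lemma 1, this implies (ii).

The case $k=l$ is trivial. For $k>l$, inequality (4) forces $d(l,k)\ge1$, which settles $d=0$. By monotonicity and Lemma 1, we may assume that $d=d(l,k)$ and $\Gamma=J_l-J_k$.

*Case 1: $\Gamma\le\kappa\mu D^2$.* For $t\le\Gamma$ we have $\varphi(t)\le\sqrt{\kappa\mu h^2t}$. Hence
$$R_d(\Gamma)\ge\big(\Gamma/(\kappa\mu h^2)\big)^{1-2^{-d}}.$$
Since $\Gamma\ge\mu h^2/2$, the unscaled form of (6) gives
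$$k-l+1\le4\big(74\kappa^2\Gamma/(\mu h^2)\big)^{1-2^{-d}}\le296\kappa^3R_d(\Gamma).$$

*Case 2: $\Gamma>\kappa\mu D^2$.* Here $s(\Gamma)=\Gamma/D$. Let $S=S(l,k)$. For $l<k'\le k$, put $U'=L\sum_{y\in E_{k'}\setminus S}v_{k'}(y)$. By (4), $J_l-J_{k'}\le U'D$. Moreover,
$$-J_k-U'D\le\mathcal L_{k'}(\theta_k)\le-J_{k'}+\kappa\mu D^2/2 .$$
Together these give $\Gamma\le2U'D+\Gamma/2$, that is, $U'\ge s(\Gamma)/4$.

Starting from $k'=k$, we remove blocks of indices from the right. While $k'>l$ and $S(l,k')=S$, apply Lemma 3 to $[l,k']$ with this $\Gamma$ and $\lambda=1/4$. Remove the resulting block $[i,k']$ and continue from $i-1$.

By (2), the loss $B=J_{i-1}-J_{k'}$ of such a block is at least $\varphi^j(\Gamma)/(4(6\kappa)^j)$. By the induction hypothesis and (2), the number of indices in the block is at most
$$\frac{C^{d-j}B}{\varphi^{d-j}(B)}\le\frac{4(6\kappa)^jC^{d-j}B}{\varphi^d(\Gamma)}\le\frac{24\kappa\,C^{d-1}B}{\varphi^d(\Gamma)} .$$
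The losses $B$ sum to at most $\Gamma$. The interval left at the end is a single index or satisfies $d(l,k')\le d-1$. In both cases it has at most $C^{d-1}R_d(\Gamma)$ indices. The total is at most $(24\kappa+1)C^{d-1}R_d(\Gamma)$, which proves (7). ∎

**Remark 2.** The ratio $\Delta/\varphi^w(\Delta)$ equals $X^{1-2^{-w}}$ for $D=\infty$, and $(LD/\eta)^w$ for $\mu=0$. It also describes weak regularization. If $L=D=\Delta=1$, $\eta<1$, and $\mu=2\eta^a$ for an integer $0\le a\le w$, it equals
$$\eta^{-(a+2-2^{1+a-w})}.$$

## 4. Worst-Case Instances

### 4.1 Setup

Except in Proposition 1, our instances are one-step tasks. The action space is $\mathbb R^p$, and $\pi_\theta$ plays the action $\theta$. The reward is concave and the costs are convex, so by Jensen's inequality randomized policies offer no advantage. Every subproblem is solved globally. The only freedom we use is the one EPO grants: the choice of $E_0$ and of the violated constraints.

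### 4.2 Nested Zigzags

We first build a long sequence of pivots. Given positive integers $n_1,\dots,n_w$ and $\sigma_w>0$, define
$$r_1=n_1,\quad\tau_1=0,\quad\tau_{d+1}=\frac1{r_d},\quad r_{d+1}=2n_{d+1}(3+\tau_{d+1}),\quad\sigma_d=\frac{\sigma_{d+1}}{3r_d}.$$
Then $1\le r_d\le8n_d$, $\tau_d\le1$, and $\tau_{d+1}\sigma_{d+1}=3\sigma_d$. Let $e_i$ be the coordinate vectors, with $e_0=0$. Put $a_i=e_i-\tau_ie_{i-1}$ and
$$\mathcal G_d=\{\xi\in\mathbb R^d:\ \xi_d\ge\sigma_d,\ \ |\xi_i|\le\sigma_i\text{ for }i<d\}.$$

**Lemma 4.** *For each $d\le w$, there are points $x_0=0,\dots,x_N=r_de_d$ and bases $\mathcal B_0,\dots,\mathcal B_N$ of $\mathbb R^d$, with $N\ge n_1\cdots n_d$, such that:*

1. *$\mathcal B_k$ is obtained from $\mathcal B_{k-1}$ by replacing one vector, possibly by itself. The step $x_k-x_{k-1}$ has inner product at least $1$ with the leaving and entering vectors, and is orthogonal to the others.*
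2. *Every $\xi\in\mathcal G_d$ has strictly positive coefficients in every $\mathcal B_k$.*
3. *$\mathcal B_0=\mathcal B_N=\{a_1,\dots,a_d\}$. Every basis vector has at most three nonzero entries, all of modulus at most $1$, and its last entry is nonnegative.*
4. *Coordinate $d$ of every $x_k$ lies in $[0,r_d]$, and coordinate $i<d$ lies in $[-1,r_i+1]$.*

**Proof.** For $d=1$, take $x_k=k$ and $\mathcal B_k=\{e_1\}$ for $0\le k\le n_1$.

Suppose the lemma holds up to dimension $d$. Write $\tau=\tau_{d+1}$. For $\epsilon=\pm1$, put
$$a^\epsilon=\epsilon e_d-\tau_de_{d-1},\qquad A^\epsilon=e_{d+1}-\epsilon\tau e_d,\qquad \widehat A^\epsilon=e_{d+1}+a^{-\epsilon}.$$

A *pass of sign $+1$* follows the $d$-dimensional sequence. A *pass of sign $-1$* follows its mirror image, in which coordinate $d$ of each point is reflected about $r_d/2$ and entry $d$ of each basis vector is negated. In a pass of sign $\epsilon$, we add $A^\epsilon$ to each basis and move coordinate $d+1$ so that every step is orthogonal to $A^\epsilon$. The pass starts and ends with the basis $\{a_1,\dots,a_{d-1},a^\epsilon,A^\epsilon\}$. It raises coordinate $d+1$ by $\tau r_d=1$.

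A *turn* from $\epsilon$ to $-\epsilon$ consists of three pivots:

| Step | Leaves | Enters | Stays, besides $a_1,\dots,a_{d-1}$ |
|---|---|---|---|
| $e_{d+1}$ | $A^\epsilon$ | $\widehat A^\epsilon$ | $a^\epsilon$ |
| $e_{d+1}+\epsilon e_d$ | $a^\epsilon$ | $A^{-\epsilon}$ | $\widehat A^\epsilon$ |
| $\tau e_{d+1}-\epsilon e_d$ | $\widehat A^\epsilon$ | $a^{-\epsilon}$ | $A^{-\epsilon}$ |

Each step is orthogonal to the vectors that stay. Its inner products with the leaving and entering vectors are $1$ or $1+\tau$. The net displacement of a turn is $(2+\tau)e_{d+1}$.

Perform $2n_{d+1}$ passes of alternating signs, starting with $+1$, and follow each by a turn. Properties 1, 3 and 4, the endpoint, and the bound on $N$ follow directly.

For property 2, let $\xi\in\mathcal G_{d+1}$ and write $\zeta=\xi_{d+1}$. Then $\zeta\ge\tau\zeta\ge3\sigma_d$.

During a pass, the coefficient of $A^\epsilon$ is $\zeta$. Entry $d$ of the remainder $\xi-\zeta A^\epsilon$, multiplied by $\epsilon$, is $\tau\zeta+\epsilon\xi_d\ge2\sigma_d$. So the remainder, reflected if $\epsilon=-1$, lies in $\mathcal G_d$, and the induction hypothesis applies.

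In the two intermediate bases of a turn, coordinates $d$ and $d+1$ uniquely determine two coefficients:

- In the first, $\widehat A^\epsilon$ has coefficient $\zeta$, and $a^\epsilon$ has coefficient $\zeta+\epsilon\xi_d>0$.
- In the second, $\widehat A^\epsilon$ has coefficient $(\tau\zeta-\epsilon\xi_d)/(1+\tau)\ge\sigma_d$, and $A^{-\epsilon}$ has coefficient $(\zeta+\epsilon\xi_d)/(1+\tau)>0$.

If $d=1$, we are done. Otherwise, in both cases, the remainder is $(\xi_1,\dots,\xi_{d-1})+\tau_dWe_{d-1}$ for some $W\ge\sigma_d$. Since $\tau_d\sigma_d=3\sigma_{d-1}$, it lies in $\mathcal G_{d-1}$. Its coefficients in $a_1,\dots,a_{d-1}$ are therefore positive. Uniqueness of all coefficients also shows that the intermediate sets are bases. ∎

The constraints defined by these pivots need not have a common feasible point. A projective change of variables supplies one.

**Theorem 2.** *Fix $w\ge1$, $L,\Delta>0$, $\mu\ge0$ and $D\in(0,\infty]$, with $D<\infty$ if $\mu=0$. There is a feasible instance with $p=w$ and affine constraints that has the following property. For every $\eta$ with*
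$$\varphi^{w-1}(\Delta)\ge400w\,\varphi^w(\Delta), \tag{8}$$
*and in particular for all small $\eta$, EPO has a run with $J_0-J^\star\le\Delta$ and*
$$K\ge(800w)^{-w}\,\frac{\Delta}{\varphi^w(\Delta)} .$$
*The run satisfies Assumption 1 with $\kappa=1$ and $\rho=\infty$. All its subproblems have unique solutions and unique multipliers.*

**Proof.** *The instance.* Put
$$c=\frac1{400w},\qquad \sigma_w=s(\Delta),\qquad \ell=\frac{\Delta}{s(\Delta)},\qquad \theta^\star=108c\ell\, e_w.$$
Let $Y=\{(a,\beta):\|a\|\le L,\ 0\le\beta\le L\ell\}$, and define
$$J(\theta)=-3\sigma_w\,e_w^\top\theta-\tfrac\mu2\|\theta\|^2,\qquad g(\theta,(a,\beta))=a^\top(\theta^\star-\theta)-\beta .$$
These data do not depend on $\eta$, and $\theta^\star$ is feasible. Since $\mu\ell^2/2\le\Delta$,
$$J(0)-J(\theta^\star)\le\big(324c+(108c)^2\big)\Delta\le\Delta .$$
The cube $\Theta=[-108c\ell,108c\ell]^w$ has diameter at most $\ell\le D$.

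*The iterates.* Put $\Gamma_j=\varphi^j(\Delta)$ and $q_j=\Gamma_{j-1}/\Gamma_j$. Since $\varphi$ is increasing, (8) forces the sequence $\Gamma_j$ to decrease. Hence $q_1\ge\dots\ge q_w\ge1/c$.

Apply Lemma 4 in dimension $w$, with $n_d=\lfloor cq_{w+1-d}\rfloor$. The number of steps is at least
$$(c/2)^wq_1\cdots q_w=(800w)^{-w}\Delta/\varphi^w(\Delta).$$
Coordinate $d$ of $x_k$ has modulus at most $9n_d\le H:=9cq_1$. Define
$$\nu_k=1+\frac{e_w^\top x_k}{H}\in[1,2],\qquad\theta_k=\frac{12h\,x_k}{\nu_k}.$$
Since $12hH=108c\ell$, all $\theta_k$ lie in $\Theta$.

*The working sets.* For $a\in\mathcal B_k$, put $b=a^\top x_k$ and $\tilde a=a+(b/H)e_w$. Let $E_k$ consist of the $w$ constraints
$$g_{a,b}(\theta)=\tfrac L5\big(12hb-\tilde a^\top\theta\big)\le0 .$$
For every index $i$,
$$g_{a,b}(\theta_i)=\frac{12\eta}{5\nu_i}\,\big(b-a^\top x_i\big). \tag{9}$$
By property 3, $\|\tilde a\|\le\sqrt3+3<5$ and $g_{a,b}(\theta^\star)=-\frac{12}5\eta H\,e_w^\top a\le0$. As $g_{a,b}$ vanishes at $\theta_k$, we also have $|g_{a,b}(\theta^\star)|\le L\ell$. So these constraints belong to $Y$.

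By property 1 and (9), $E_{k-1}$ and $E_k$ share $w-1$ constraints. The entering constraint is violated at $\theta_{k-1}$ by at least $6\eta/5$. The leaving constraint is strictly satisfied at $\theta_k$.

*The multipliers.* Let $\xi=-\nabla J(\theta_k)=3\sigma_we_w+\mu\theta_k$. Then $\xi_w\ge3\sigma_w$.

For $d=w+1-j$, we have $3r_d\le24cq_j\le q_j$. Starting from $\sigma_w=\Gamma_1/h$, induction on $j$ gives $\sigma_d\ge\Gamma_j/h=s(\Gamma_{j-1})$. For $d<w$, it follows that
$$|\xi_d|\le108c\,\mu hq_j\le108c\sqrt{2\mu\Gamma_{j-1}}\le216c\,s(\Gamma_{j-1})\le\sigma_d .$$

The matrix $M=I+e_wx_k^\top/H$ is invertible and maps each $a\in\mathcal B_k$ to $\tilde a$. The vector $M^{-1}\xi$ agrees with $\xi$ in its first $w-1$ entries. Its last entry is at least
$$\frac{1}{\nu_k}\Big(3\sigma_w-\sum_{d<w}\sigma_d\Big)\ge\sigma_w,$$
because $\sigma_{d+1}\ge3\sigma_d$. Hence $M^{-1}\xi\in\mathcal G_w$. By property 2, $\xi$ is a strictly positive combination of the $w$ independent vectors $\tilde a$.

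Since $J$ is concave, $\theta_k$ is therefore the unique solution of $P(E_k)$. It strictly satisfies the leaving constraint, so it is also the unique solution of $P(E_{k-1}\cup\{y_k\})$. The multipliers are unique, and only that of the leaving constraint is zero. Thus the sequence is a run of EPO. Assumption 1 holds because $\nabla^2\mathcal L_k=\mu I$ and the solutions are unique. ∎

Condition (8) loses nothing. If $\varphi(\Delta)\le\Delta$ but (8) fails, apply the theorem with $w$ replaced by the number of ratios $q_j$ that are at least $400w$, or take $K=0$ if there are none. This still gives $K+1\ge(800w)^{-w}\Delta/\varphi^w(\Delta)$. So Theorem 1(ii) is sharp over the whole parameter range, up to factors depending on $w$ and $\kappa$.

### 4.3 Circling with a Single Constraint

We next show that the curvature hypotheses of Theorem 1 cannot simply be removed.

**Theorem 3.** *There are convex, strictly feasible instances with $p=3$, $L=4$ and $J_{\max}-J^\star\le9/2$, and runs satisfying (A1)–(A4) with $|E_k|=1$, as follows.*

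*(i) On one such instance, EPO runs forever for every $\eta<1/2$.*

*(ii) For every $\eta\le1/4$, there is such an instance with $\mu_k=1/3$ and a run of length $\lfloor1/(8\eta^2)\rfloor$.*

**Proof.** Let $\omega_0,\omega_1,\omega_2\in\mathbb R^2$ be unit vectors with pairwise inner products $-1/2$, indexed modulo $3$. Fix a convex $C^2$ function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $\chi(1)=1$ and $0\le\chi'\le2$.

Let $0<r\le1/2$, $\theta=(z,t)\in\mathbb R^2\times\mathbb R$, and $Y=[1,2]\times[0,1]\times\{0,1,2\}$. Define $J(\theta)=-t^2/2$ and
$$g(\theta,(\bar t,\alpha,i))=\bar t-t+\alpha\Big(\sqrt{1+\|z-r\omega_i\|^2}-1\Big)+r\,\chi\big(\omega_{i-1}^\top z/r\big).$$
The constraints are convex and $4$-Lipschitz. The point $z=0$, $t=3$ is strictly feasible.

Given $\alpha_k\in(0,1]$, put
$$t_0=1,\quad t_{k+1}=t_k+2\alpha_kr^2,\quad y_k=(t_k,\alpha_k,k\bmod3),\quad\theta_k=(r\omega_k,t_k),$$
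as long as $t_k\le2$. The unique solution of $P(\{y_k\})$ is $\theta_k$, with multiplier $t_k$. Moreover,
$$g(\theta_k,y_{k+1})\ge r,\qquad g(\theta_{k+1},y_k)\le-2\alpha_kr^2+\tfrac32\alpha_kr^2<0 .$$
So for $\eta<r$, this is a run of EPO with $E_k=\{y_k\}$.

On the set $\{\|z-r\omega_k\|<1\}$, which contains $\theta_{k+1}$, we have $\nabla^2\mathcal L_k\succeq(\alpha_k/3)I$. Hence (A1)–(A4) hold with $\mu_k=\alpha_k/3$.

For (i), take $r=1/2$ and $\alpha_k=2^{-k}$, so that $t_k<2$ for all $k$. For (ii), take $r=2\eta$ and $\alpha_k=1$. ∎

**Remark 3.** Part (i) contradicts the assertion of Zhang et al. (2025) that (A1)–(A4) alone imply finite termination. Their proof infers a short step from a small loss of return, but the implied constant involves $1/\mu_k$, which is unbounded here. Their bound (1) is unaffected. Part (ii) shows that its order is optimal under their hypotheses, which place no upper bound on the curvature.

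Finally, (E3) is an unconstrained stationarity condition. It can fail for tabular policies on the boundary of the probability simplex, and termination can then fail too.

**Proposition 1.** *There is a strictly feasible four-armed bandit on which EPO, optimizing over all action distributions, never terminates for $\eta<4$. Every subproblem has a unique solution, and the most violated constraint is always selected.*

**Proof.** A safe arm has reward $0$. Three other arms, indexed modulo $3$, have reward $1$. Put $t_k=2-2^{-k}$. For $k\ge1$, put $b_k=6-2t_{k-1}\in[2,4]$, and let constraint $k$ have budget $0$ and the following costs.

| Safe arm | Arm $k$ | Arm $k+1$ | Arm $k-1$ |
|---|---|---|---|
| $-b_k$ | $b_kt_k$ | $b_k(t_k+t_{k+1})/2$ | $20-t_{k-1}^2$ |

Let $Y\subset\mathbb R^4$ be the closure of these cost vectors. The safe arm is strictly feasible.

Under constraint $k$ alone, the unique optimum $\pi^k$ plays arm $k$ with probability $1/(1+t_k)$ and the safe arm otherwise. Its multiplier is positive. The policy $\pi^{k+1}$ satisfies constraint $k$ strictly.

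At $\pi^k$, a constraint $j\equiv k+1\pmod 3$ has value
$$\frac{20-6t_k+t_k^2-(t_k-t_{j-1})^2}{1+t_k}.$$
This is largest at $j=k+1$, where it is at least $12/(1+t_k)\ge4$. Constraints in the other two residue classes have value at most $4/(1+t_k)$. The same bounds on the maximum hold over the closure. So EPO, started with constraint $1$, visits $\pi^1,\pi^2,\dots$ without stopping. ∎

## 5. Conclusion

Under two-sided curvature bounds, the worst-case length of an EPO run with at most $w$ retained constraints has order $\Delta/\varphi^w(\Delta)$. With fixed positive curvature, the exponent is $2-2^{1-w}$. Each additional retained constraint halves the gap to $2$, so the earlier bound is never of exact order but is already close for moderate $w$. Without curvature, each additional constraint costs a full factor $1/\eta$.

The matching lower bounds exploit the freedom to add any $\eta$-violated constraint. We have not determined the exact rate under Assumption 1 when the most violated constraint is always selected.
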